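\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Best constants and sharp converse estimates for algebraic sigmoid based Banach space valued neural network approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Banach space valued neural network operators generated by the sigmoid $x/\sqrt[2m]{1+x^{2m}}$. We find the best constant in their Jackson inequality with step $1/n$, on compact intervals and on the real line. On compact intervals we then reverse the inequality, using the errors at any two indices $n\le p\le 2n$. The optimal factor in this converse is determined, up to constants depending only on $m$, for every such pair and every interval. We solve the same problem for best approximation with arbitrary output coefficients. In particular, two consecutive errors are equivalent to the modulus of continuity exactly when the interval contains no integer. We also give high order and Caputo fractional estimates of optimal order. All networks have one hidden layer.
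\end{abstract}

\section{Introduction}

Rates of convergence for neural network operators go back to Anastassiou \cite{A97}. Operators built from sigmoids were later studied by Chen and Cao \cite{ChC} and by Costarelli and Spigler \cite{CS}, among others. In \cite{A22}, Anastassiou introduced the operators $A_n$ generated by $\varphi(x)=x/\sqrt[2m]{1+x^{2m}}$, acting on functions with values in a Banach space $X$. Theorem 11 there states that
\begin{equation}\label{old}
\|A_nf-f\|_\infty\le \sqrt[2m]{1+4^m}\left[2\omega_1\Big(f,\frac1{n^\beta}\Big)+\frac{\|f\|_\infty}{m(n^{1-\beta}-2)^{2m}}\right]
\end{equation}
for $f\in C([a,b],X)$, $0<\beta<1$ and $n^{1-\beta}>2$. Theorems 12, 14 and 30 there are the versions for the real line, for high order derivatives and for fractional derivatives.

For real valued functions the better order $O(\omega_1(f,1/n))$ is known for sigmoids of sufficient decay; see Coroianu, Costarelli and Kadak \cite{CCK}. Coroianu and Costarelli \cite{CC} characterized Lipschitz classes by the rate of approximation and raised a conjecture on the saturation order; on saturation see also \cite{C}. Goebbels \cite{G} proved sharpness of network error bounds by counterexamples. Strong converse inequalities in the sense of Ditzian and Ivanov \cite{DI} are known for classes of sampling operators \cite{AD,K}. Closest to our treatment of arbitrary coefficients is the work of Liu, Mao, Siegel and Xu \cite{LMSX}. They deduce Besov regularity from rates of approximation by ReLU$^k$ networks on two mutually separated sequences of parameters.

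We replace (\ref{old}) by
\[
\|A_nf-f\|_\infty\le\Lambda_m\,\omega_1\Big(f,\frac1n\Big),\qquad
\Lambda_m=1+\frac{1+2\sum_{k\ge1}(1-\varphi(k))}{2+2^{-1/(2m)}}<2,
\]
and prove that $\Lambda_m$ is best possible (Theorem \ref{tJ}). Our principal results, Theorems \ref{tB} and \ref{tA}, determine how far below $\omega_1$ the errors of a single function can fall at two indices $n\le p\le2n$. The first concerns best approximation and the second concerns $A_n$. No separation of the two grids is assumed, and $p=n+1$ is allowed. The answers depend on the gap $p-n$ and on the position of $(p-n)[a,b]$ relative to the integers. They yield the saturation order and class, and they show that for each $f$ and most $n$ no choice of output coefficients improves the order given by $A_n$. Theorem \ref{tF} gives the optimal order in the high order and fractional estimates. To our knowledge the best constants and the sharp converse factors are new also for $X=\mathbb R$. The constants in our lower bounds for the converse factors come from a compactness argument and are not explicit.

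Several ideas are borrowed. Subtracting two approximants and bounding the coefficients of the difference is the device of \cite{LMSX}. Identifying a network from its complex singularities is the method of Fefferman \cite{F}. Passing from uniqueness to stability through limits of translates is Beurling's technique in sampling theory. Theorem \ref{tG} uses a discrete form of Kruzhkov's doubling of variables; see \cite{AC}. Staircase test functions are classical in best constant problems for positive operators.

The networks against which we compare $A_n$ are
\begin{equation}\label{net}
g(x)=c+\sum_{k\in\mathbb Z\cap[na-1,\,nb+1]}c_k\,\varphi(nx-k),\qquad c,c_k\in X,
\end{equation}
with no restriction on the coefficients. We write $\mathcal N_n$ for this space.

\section{Basics}

Fix $m\in\mathbb N$ and a Banach space $X\neq\{0\}$, regarded as a real space, with a unit vector $\mathbf e$. Unless stated otherwise, $C$ denotes positive constants depending only on $m$, and $A\asymp B$ means $A\le CB$ and $B\le CA$. We put $\langle t\rangle=\dist(t,\mathbb Z)$ and, for $t\ge1$,
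\[
\ell(t)=1+\log t\quad\text{if }m=1,\qquad \ell(t)=1\quad\text{if }m\ge2 .
\]
Thus $1\le\ell(t)\le t$ and $\ell(\sqrt t)\ge\ell(t)/2$.

The sigmoid, its derivative and the associated density are
\[
\varphi(x)=\frac{x}{\sqrt[2m]{1+x^{2m}}},\qquad h(x)=\varphi'(x)=(1+x^{2m})^{-1-\frac1{2m}},
\]
\[
\Phi(x)=\tfrac14\left[\varphi(x+1)-\varphi(x-1)\right].
\]
The function $\varphi$ is odd, increasing, and concave on $[0,\infty)$. By \cite[Section 2]{A22}, $\Phi$ is positive, even, strictly decreasing on $[0,\infty)$, and $\sum_{k\in\mathbb Z}\Phi(u-k)=1$. The mean value theorem gives
\begin{equation}\label{decay}
\Phi(u)\asymp(1+|u|)^{-2m-1},\qquad \sum_{k:\,|u-k|\ge r}\Phi(u-k)\le C(1+r)^{-2m}\quad(r\ge0).
\end{equation}

Put $\psi=1-\varphi$, $q=\varphi(1)=2^{-1/(2m)}$ and $S=\sum_{k\ge1}\psi(k)$. Telescoping gives, for $s\ge0$,
\begin{align}
V(s)&:=4\sum_{j\ge0}\Phi(s+j)=\psi(s-1)+\psi(s),\\
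U(s)&:=4\sum_{j\ge0}j\,\Phi(s+j)=\sum_{j\ge1}V(s+j)=\psi(s)+2\sum_{k\ge1}\psi(s+k).\label{U}
\end{align}
The best constant will come from the following inequality.

\begin{theorem}\label{tU}
Let $\theta=U(0)/V(0)=(1+2S)/(2+q)$. Then $\theta<1$, and $U(s)\le\theta V(s)$ for $0\le s\le1$.
\end{theorem}

\begin{proof}
Let $S'=\sum_{k\ge2}\psi(k)$. Since $\psi(t)\le t^{-2m}/(2m)$ for $t>0$, we have $4qS'\le\sqrt2(\pi^2/6-1)<1$ if $m=1$, and $4qS'\le\pi^4/90-1<1$ if $m\ge2$. Hence
\[
4-q^2-2q(1+2S)=1+3(1-q)^2-4qS'>0 .
\]
This says that $2q\theta<2-q$. In particular $\theta<\sqrt2-\frac12<1$.

Let $0\le s\le1$. Concavity of $\varphi$ gives $\varphi(s)\ge sq$ and
\begin{align*}
V(0)-V(s)&=\varphi(s)+q-\varphi(1-s)\le\varphi(s)+sq,\\
U(0)-U(s)&=\varphi(s)+2\sum_{k\ge1}\big(\varphi(k+s)-\varphi(k)\big)\ge\varphi(s)+2s(1-q).
\end{align*}
Therefore
\[
\theta V(s)-U(s)\ge(1-\theta)\varphi(s)+2s(1-q)-\theta sq\ge s(2-q-2q\theta)\ge0 .\qedhere
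\]
\end{proof}

The converse estimates start from a uniqueness property.

\begin{lemma}\label{lU}
Let $c_k,d_k,e_k$, $k\in\mathbb Z$, be real and $O(1+|k|)$.

i) If $\sum_k\left[c_kh(u-k)+(d_k+e_k(u-k))h'(u-k)\right]$ vanishes on an open interval, then all $c_k,d_k,e_k$ are zero.

ii) Let $\frac12\le\lambda\le1$, $|t|\le\frac12$ and $(\lambda,t)\ne(1,0)$. If
$\sum_kc_kh(u-k)+\sum_jd_jh(\lambda u+t-j)$ vanishes on an open interval, then all $c_k,d_j$ are zero.
\end{lemma}

\begin{proof}
Let $\zeta=e^{\mathrm i\pi/(2m)}$ and $\nu=1+\frac1{2m}$. The principal branch of $h(z)=(1+z^{2m})^{-\nu}$ is holomorphic in the strip $|\operatorname{Im}z|<\operatorname{Im}\zeta$. There $|h(z)|+|zh'(z)|\le C|z|^{-3}$ for $|z|\ge2$. So the tails of our series converge uniformly on bounded parts of the strip, and the assumed identities hold in the whole strip.

The zeros of $1+z^{2m}$ on the upper edge are $\zeta$ and $\zeta'=-\bar\zeta$. They coincide if $m=1$, and $\zeta-\zeta'\in[\sqrt2,2)$ if $m\ge2$. With $\vartheta=\frac\pi2(1-\frac1m)$ we have, as $y\downarrow0$,
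\begin{equation}\label{sing}
h(\zeta-\mathrm iy)\sim(2my)^{-\nu}e^{-\mathrm i\nu\vartheta},\qquad
h(\zeta'-\mathrm iy)\sim(2my)^{-\nu}e^{\mathrm i\nu\vartheta},
\end{equation}
and $|h'(\zeta-\mathrm iy)|\asymp y^{-\nu-1}$. Fix $k$, put $u=k+\zeta-\mathrm iy$ and let $y\downarrow0$. Since $\zeta-\zeta'$ is not a nonzero integer, $h(u-j)$ and $h'(u-j)$ are unbounded only for $j=k$.

i) The terms of order $y^{-\nu-1}$ give $d_k+e_k\zeta=0$. As $\zeta$ is not real, $d_k=e_k=0$. Then (\ref{sing}) gives $c_k=0$.

ii) If the second series stays bounded, then $c_k=0$. This is always so when $\lambda<1$. If $\lambda=1$, then $t\notin\mathbb Z$, so an unbounded term can occur only if $m\ge2$ and $k+\zeta+t-j=\zeta'$. For this single $j$, (\ref{sing}) gives $c_ke^{-\mathrm i\nu\vartheta}+d_je^{\mathrm i\nu\vartheta}=0$. Since $0<\nu\vartheta<\frac\pi2$ and the coefficients are real, again $c_k=0$. Thus the first series is zero, and part i) in the variable $\lambda u+t$ gives $d_j=0$ for all $j$.
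\end{proof}

We make this quantitative, uniformly as the two grids merge.

\begin{theorem}\label{tS}
Let $\frac12\le\lambda<1$, $t\in\mathbb R$, and let $J$ be a compact interval of length at least $1$. Let $W:\mathbb R\to(0,\infty)$ satisfy $W(u)\le(1+|u-v|)W(v)$ for all $u,v$. Consider
\[
G(u)=c+\sum_kc_k\varphi(u-k)+\sum_jd_j\varphi(\lambda u+t-j),\qquad c,c_k,d_j\in X,
\]
where the sums run over the integers whose centres $k$ and $u_j=(j-t)/\lambda$ lie within distance $2$ of $J$. If $\|G(u)\|\le W(u)$ on $J$, then
\begin{equation}\label{stab}
\rho_k\|c_k\|\le CW(k),\qquad\text{where }\ \rho_k=1-\lambda+\langle\lambda k+t\rangle .
\end{equation}
\end{theorem}

\begin{proof}
By applying functionals of norm one we may assume $X=\mathbb R$. Absent coefficients are taken to be zero. Let $j(k)$ be an integer nearest to $\lambda k+t$, and put
\[
\delta_k=\lambda k+t-j(k),\qquad g_k(v)=\frac{\varphi(v)-\varphi(\lambda v+\delta_k)}{\rho_k}.
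\]
The gradient of $(\lambda,\delta)\mapsto\lambda h(\lambda v+\delta)$ on $[\frac12,1]\times[-\frac12,\frac12]$ is bounded by $C(1+|v|)^{-3}$. Hence
\begin{equation}\label{gk}
|g_k'(v)|\le C(1+|v|)^{-3}.
\end{equation}
With $\tilde c_k=\rho_kc_k$ and $\tilde d_j=d_j+\sum_{k:\,j(k)=j}c_k$ we have
\[
G(u)=c+\sum_k\tilde c_k\,g_k(u-k)+\sum_j\tilde d_j\,\varphi(\lambda u+t-j).
\]
As $|u_{j(k)}-k|\le1$, all centres that occur lie within distance $3$ of $J$. Let $K$ be the largest of the numbers $|\tilde c_k|/W(k)$ and $|\tilde d_j|/W(u_j)$. It suffices to show $K\le C$.

Suppose that $K\to\infty$ along a sequence of admissible data. Translate $u$ by an integer and relabel the indices, so that $|t|\le\frac12$ and $K$ is attained at a centre in $[0,1]$. Then $J$ contains a unit subinterval of $[-5,5]$. After dividing $G$ by $KW(0)$ we have
\[
|\tilde c_k|\le1+|k|,\qquad|\tilde d_j|\le2+2|j|,\qquad|G(u)|\le(1+|u|)/K\quad(u\in J),
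\]
and some coefficient with centre in $[0,1]$ has modulus at least $\frac12$.

Pass to a diagonal subsequence along which $G\to0$ on a fixed open interval $J_0$, and along which $\lambda$, $t$ and each of $\tilde c_k$, $\tilde d_j$, $j(k)$, $\delta_k/\rho_k$, $(1-\lambda)/\rho_k$ converge. Denote the last two limits by $\xi_k$ and $\tau_k$, so that $|\xi_k|+\tau_k=1$, and keep the same letters for the other limits. The limit coefficients are not all zero. By (\ref{gk}), $G'$ converges locally uniformly to the termwise limit $H$, and $H=0$ on $J_0$.

Assume first that $(\lambda,t)\ne(1,0)$ in the limit. Then $\inf_k\rho_k>0$ in the limit, and
\[
H(u)=\sum_k\frac{\tilde c_k}{\rho_k}h(u-k)+\lambda\sum_j\Big(\tilde d_j-\sum_{k:\,j(k)=j}\frac{\tilde c_k}{\rho_k}\Big)h(\lambda u+t-j).
\]
Each inner sum has at most three terms, with $|k|\le2|j|+2$. Lemma \ref{lU} ii) shows that all $\tilde c_k$ and $\tilde d_j$ vanish.

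Assume next that $(\lambda,t)=(1,0)$ in the limit. Then each $\rho_k$ tends to $0$, and a first order expansion of $\lambda h(\lambda v+\delta_k)$ gives
\[
H(u)=\sum_k\left[(\tilde d_k+\tau_k\tilde c_k)h(u-k)+\tilde c_k\big(\tau_k(u-k)-\xi_k\big)h'(u-k)\right].
\]
Lemma \ref{lU} i) gives $\tilde c_k\xi_k=\tilde c_k\tau_k=0$, so $\tilde c_k=0$, and then $\tilde d_k=0$. Both cases are contradictions.
\end{proof}

The next result uses only the error at the nodes.

\begin{theorem}\label{tG}
Let $I$ be a finite set of consecutive integers, and let $y_k\in X$, $k\in I$, satisfy
\begin{equation}\label{node}
\Big\|\sum_{j\in I}\Phi(j-k)(y_j-y_k)\Big\|\le E\qquad(k\in I).
\end{equation}
For $L\in\mathbb N$ put $\Omega_L=\max\{\|y_j-y_i\|:i,j\in I,\ |i-j|\le L\}$. Then
\[
\|y_{k+1}-y_k\|\le\frac{2\Omega_L}{L}+C\frac{L}{\ell(L)}E\qquad(k,k+1\in I).
\]
\end{theorem}

\begin{proof}
Again we may assume $X=\mathbb R$. For $R,r\in\mathbb N$ put $\gamma_R=\Phi(R)-\Phi(R+1)>0$ and
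\[
\sigma(r)=\sum_{R=1}^r\gamma_R\sum_{s=1}^Rs^2,\qquad
T_R(k)=\sum_{t\in I,\ |t-k|\le R}(y_t-y_k).
\]
The sum in (\ref{node}) equals $\sum_{R\ge1}\gamma_RT_R(k)$. Fix $E'>E$ and define a nondecreasing sequence $w$ by
\[
w(0)=0,\qquad w(r)-w(r-1)=\frac{2\Omega_L}L+\sum_{r\le t\le2L}\frac{E'}{\sigma(\lceil t/2\rceil)} .
\]
We claim that $y_j-y_i\le w(j-i)$ whenever $i\le j$. If not, choose $i<j$ maximizing $y_j-y_i-w(j-i)$, and put $r=j-i$. Then $r<L$, since otherwise $y_j-y_i\le\lceil r/L\rceil\Omega_L\le w(r)$. The second differences of $w$ at $1,\dots,2r-1$ are at most $-E'/\sigma(r)$. Hence
\begin{equation}\label{conc}
w(r+s)+w(r-s)-2w(r)\le-s^2E'/\sigma(r)\qquad(1\le s\le r).
\end{equation}

Let $R\le r$. By maximality, $y_t-y_j\le w(t-i)-w(r)$ for $t\in I$ with $|t-j|\le R$. Any integer $t\notin I$ in this range exceeds $j$, and for it the right side is nonnegative. So
\[
T_R(j)\le\sum_{s=1}^R\big[w(r+s)+w(r-s)-2w(r)\big].
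\]
The inequality $y_i-y_t\le w(j-t)-w(r)$ gives the same bound for $-T_R(i)$.

Let $R>r$. For $0\le s<R$ consider the maps of $I$ into itself
\[
k\mapsto\max\{k,\min(k+R,\max I)-s\},\qquad k\mapsto\min\{k,\max(k-R,\min I)+s\}.
\]
Summing $y_{\pi(k)}-y_k$ over these $2R$ maps $\pi$ gives $T_R(k)$. Each of them satisfies $0\le\pi(j)-\pi(i)\le r$, so maximality gives $y_{\pi(j)}-y_{\pi(i)}\le y_j-y_i$. Thus $T_R(j)-T_R(i)\le0$.

Together with (\ref{node}) and (\ref{conc}), this yields
\[
-2E\le\sum_{R\ge1}\gamma_R\big(T_R(j)-T_R(i)\big)\le-2E',
\]
which is impossible. The claim follows. Applying it to $y$ and $-y$ and letting $E'\downarrow E$, we get
\[
|y_{k+1}-y_k|\le\frac{2\Omega_L}L+2E\sum_{t=1}^L\frac1{\sigma(t)} .
\]
We always have $\sigma(t)\ge\gamma_1$. If $m=1$, then $\gamma_R=-\frac12\varphi''(\xi)$ for some $\xi\in(R-1,R+2)$, so $R^4\gamma_R\to\frac32$. In all cases, therefore, $\ell(t)\le C\sigma(t)$. Splitting the last sum at $\sqrt L$ bounds it by $CL/\ell(L)$.
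\end{proof}

We recall the operators of \cite{A22} and fix notation for the errors.

\begin{definition}
Let $a<b$ and $I_n=\mathbb Z\cap[na,nb]\neq\emptyset$. For $f\in C([a,b],X)$ put
\[
A_n(f,x)=\frac{\sum_{k\in I_n}f(k/n)\Phi(nx-k)}{\sum_{k\in I_n}\Phi(nx-k)},\qquad x\in[a,b],
\]
\[
E_n(f)=\|A_nf-f\|_\infty,\qquad\mathcal E_n(f)=\inf_{g\in\mathcal N_n}\|g-f\|_\infty ,
\]
the norms being taken over $[a,b]$. For bounded continuous $f:\mathbb R\to X$ put
\[
\overline{A_n}(f,x)=\sum_{k\in\mathbb Z}f(k/n)\Phi(nx-k),\qquad x\in\mathbb R .
\]
\end{definition}

Since $\dist(nx,I_n)<1$, the denominator of $A_n$ lies between $\Phi(1)$ and $1$. The numerator belongs to $\mathcal N_n$, but the quotient need not. As usual, $\omega_1(f,\delta)$ is the supremum of $\|f(x)-f(y)\|$ over $|x-y|\le\delta$ in the domain of $f$, and $\omega_1(f,t\delta)\le\lceil t\rceil\omega_1(f,\delta)$.

\section{Main Results}

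We begin with the Jackson inequalities.

\begin{theorem}\label{tJ}
Let $f\in C([a,b],X)$ and $I_n\ne\emptyset$. Then
\begin{equation}\label{J}
\|A_nf-f\|_\infty\le\Lambda_m\,\omega_1\Big(f,\frac1n\Big),\qquad\Lambda_m=1+\frac{1+2S}{2+q}<2 .
\end{equation}
For each fixed $n$, no smaller constant serves for all intervals. For each fixed interval with $a$ irrational, no smaller constant serves for all large $n$.
\end{theorem}

\begin{proof}
Split $I_n$ into the nodes $k\ge nx$ and the nodes $k<nx$. In each nonempty group the distances $|nx-k|$ are $s+j$, $j=0,\dots,K$, for some $s\in[0,1]$ and $K\ge0$. At distance $s+j$ we have $\|f(k/n)-f(x)\|\le(j+1)\omega_1(f,1/n)$. Deleting the largest values does not increase a weighted mean, so Theorem \ref{tU} gives
\begin{equation}\label{mean}
\frac{\sum_{j=0}^K(j+1)\Phi(s+j)}{\sum_{j=0}^K\Phi(s+j)}\le1+\frac{U(s)}{V(s)}\le\Lambda_m .
\end{equation}
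Averaging over the two groups proves (\ref{J}).

For $0<s<1$ let $F_s$ rise linearly from $j$ to $j+1$ on $[j,j+s]$ and be constant on $[j+s,j+1]$, for $j=0,1,\dots$. Then $\omega_1(F_s,1)=1$. If $s=\lceil na\rceil-na>0$, take $f(y)=F_s(n(y-a))\mathbf e$. Then $\omega_1(f,1/n)\le1$, and $\|A_n(f,a)-f(a)\|$ equals the left side of (\ref{mean}) with $K=\#I_n-1$. This tends to $\Lambda_m$ as $s\to0$ and $K\to\infty$. These limits can be arranged by varying the interval or, if $a$ is irrational, along a subsequence of $n$.
\end{proof}

Numerically $\Lambda_1\approx1.80$, and $\Lambda_m\to\frac43$ as $m\to\infty$. On the line the constant is different.

\begin{theorem}
Let $f:\mathbb R\to X$ be bounded and continuous, and $n\in\mathbb N$. Then
\begin{equation}
\|\overline{A_n}f-f\|_\infty\le\Big(1+S+\frac q4\Big)\,\omega_1\Big(f,\frac1n\Big),
\end{equation}
and the constant is best possible for every $n$.
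\end{theorem}

\begin{proof}
With $s=\lceil nx\rceil-nx$, the same splitting gives the factor $1+\frac14(U(s)+U(1-s))$. By (\ref{U}), $U$ is convex. So this factor is at most $1+\frac14(U(0)+U(1))=1+S+\frac q4$.

For sharpness take $0<s\le\frac12$, $x=-s/n$ and $f(y)=\min\{K,F_s(|ny+s|)\}\mathbf e$. Then $\omega_1(f,1/n)\le1$, and the error at $x$ tends to $1+\frac14(U(s)+U(1-s))$ as $K\to\infty$. Now let $s\to0$.
\end{proof}

To apply Theorem \ref{tS} to $A_n$, we remove the denominator.

\begin{lemma}\label{lB}
Let $f\in C([a,b],X)$. For $k\in\mathbb Z$ let $y_k=f(\bar k/n)$, where $\bar k$ is the element of $I_n$ nearest to $k$. Put $B_n(f,x)=\sum_{k\in\mathbb Z}y_k\Phi(nx-k)$. Then, for some $c\in X$,
\begin{equation}\label{B1}
B_n(f,x)=c+\frac14\sum_{k\in I_n}(y_{k+1}-y_{k-1})\varphi(nx-k),
\end{equation}
and for $x\in[a,b]$,
\begin{equation}\label{B2}
\|B_n(f,x)-A_n(f,x)\|\le\frac{C\,\omega_1(f,1/n)}{1+n\dist(x,\{a,b\})}.
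\end{equation}
In particular $\mathcal E_n(f)\le C\omega_1(f,1/n)$.
\end{lemma}

\begin{proof}
Summation by parts gives (\ref{B1}), because $y_{k+1}=y_{k-1}$ for $k\notin I_n$. Next,
\[
B_n(f,x)-A_n(f,x)=\sum_{k\notin I_n}\Phi(nx-k)\big(y_k-A_n(f,x)\big).
\]
By (\ref{decay}), the terms with $k<na$ have total weight at most $C(1+n(x-a))^{-2}$. For them (\ref{J}) gives $\|y_k-A_n(f,x)\|\le(n(x-a)+4)\omega_1(f,1/n)$. The terms with $k>nb$ are symmetric. This proves (\ref{B2}), and the last assertion follows from (\ref{J}).
\end{proof}

\begin{notation}\label{not}
Let $n\le p\le2n$ be positive integers with $Q:=n(b-a)\ge1$. Put
\[
\eta=\frac{p-n}p,\qquad\Delta=\min_{a\le x\le b}\langle(p-n)x\rangle,\qquad\kappa=\sqrt{\eta\,\ell(1/\eta)},
\]
with $\kappa=0$ if $p=n$. Thus $\eta,\Delta\le\frac12$ and $\sqrt\eta\le\kappa\le1$. Let $x_0$ be a point at which $\Delta$ is attained.

When $p>n$ we use Theorem \ref{tS} with $u=px$, $J=[pa,pb]$, $\lambda=n/p=1-\eta$ and $t=0$. For $k\in[pa-1,pb+1]$ the number $\eta k$ is within $\eta$ of $(p-n)[a,b]$, so
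\begin{equation}\label{rho}
\rho_k=\eta+\langle\eta k\rangle\ge\max(\eta,\Delta).
\end{equation}
Infima over $f$ are taken over all nonconstant $f\in C([a,b],X)$.
\end{notation}

Our first converse theorem allows arbitrary output coefficients.

\begin{theorem}\label{tB}
With Notation \ref{not},
\begin{equation}\label{mainB}
\inf_f\frac{\mathcal E_n(f)+\mathcal E_p(f)}{\omega_1(f,1/p)}\asymp\Delta+\eta .
\end{equation}
\end{theorem}

\begin{proof}
If $p=n$, both sides vanish. Let $p>n$. Take $g_n\in\mathcal N_n$, $g_p\in\mathcal N_p$ and a number $W>\|f-g_n\|_\infty+\|f-g_p\|_\infty$. Apply Theorem \ref{tS} to $G(u)=(g_p-g_n)(u/p)$ with the constant weight $W$. By (\ref{rho}), the coefficients of $g_p$ satisfy $\|c_k\|\le CW/(\Delta+\eta)$. Since $\sum_kh(u-k)\le C$, we obtain
\[
\omega_1(f,1/p)\le2W+\frac1p\|g_p'\|_\infty\le\frac{CW}{\Delta+\eta}.
\]
This is the lower bound in (\ref{mainB}).

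For the upper bound choose $k\in I_p$ with $|k-px_0|<1$, and let $f(x)=\varphi(px-k)\mathbf e$. Then $\mathcal E_p(f)=0$ and $\omega_1(f,1/p)\ge\varphi(\frac12)$. Let $j$ be an integer nearest to $\lambda k$ and $\delta=\lambda k-j$. Then $|\delta|\le\Delta+\eta$ and $\varphi(nx-j)\mathbf e\in\mathcal N_n$. Hence
\[
\mathcal E_n(f)\le\sup_{v\in\mathbb R}|\varphi(v)-\varphi(\lambda v+\delta)|\le C(\Delta+\eta).\qedhere
\]
\end{proof}

For the operators themselves the gap enters through its square root, with a logarithmic correction when $m=1$.

\begin{theorem}\label{tA}
With Notation \ref{not},
\begin{equation}\label{mainA}
\inf_f\frac{\|A_nf-f\|_\infty+\|A_pf-f\|_\infty}{\omega_1(f,1/p)}\asymp\Delta+\sqrt{\eta\,\ell(1/\eta)}+\frac{\ell(Q)}Q .
\end{equation}
\end{theorem}

\begin{proof}
\emph{Lower bound.} Put $E=E_n(f)+E_p(f)$, $M=\omega_1(f,1/p)$ and $y_k=f(k/p)$ for $k\in I_p$. Let $D=\max\|y_{k+1}-y_k\|$, with $D=0$ if $I_p$ is a single point. If $k\in I_p$ and $|px-k|<1$, then (\ref{decay}) gives
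\[
\|A_p(f,x)-y_k\|\le\frac D{\Phi(1)}\sum_j|j-k|\,\Phi(px-j)\le CD .
\]
Hence $M\le2E+CD$. Evaluating $A_pf-f$ at the nodes shows that (\ref{node}) holds with $I=I_p$. So Theorem \ref{tG} gives
\begin{equation}\label{key}
M\le C\Big(\frac{\Omega_L}L+\frac L{\ell(L)}E\Big)\qquad(L\in\mathbb N).
\end{equation}
We always have $\Omega_L\le2QM$. Taking $L=\lceil KQ\rceil$ with a large constant $K=K(m)$, we absorb the first term and get
\begin{equation}\label{low1}
M\,\ell(Q)/Q\le CE .
\end{equation}
This proves the lower bound for $p=n$. From now on let $p>n$.

Put $r(u)=\dist(u,\{pa,pb\})$. By (\ref{B2}), $G(u)=(B_pf-B_nf)(u/p)$ is bounded on $J$ by
\[
W(u)=E+\frac{CM}{1+r(u)} .
\]
This weight is admissible in Theorem \ref{tS}, since $r$ is $1$-Lipschitz. From (\ref{stab}) and (\ref{B1}) we get
\begin{equation}\label{two}
\rho_k\|y_{k+1}-y_{k-1}\|\le C\Big(E+\frac M{1+r(k)}\Big)\qquad(k\pm1\in I_p).
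\end{equation}

Let $0<\varepsilon<\frac14$. We use two choices of parameters, the first only if $\Delta>0$:
\[
\text{(a)}\ \ \delta=\Delta,\ \ L=\lceil\varepsilon^{-2}/\Delta\rceil;\qquad\qquad
\text{(b)}\ \ \delta=\varepsilon\kappa,\ \ L=\lceil\varepsilon^{-3}\kappa/\eta\rceil .
\]
In both cases
\begin{equation}\label{par}
L\ge L\delta\ge\varepsilon^{-2},\qquad L/\ell(L)\le4\varepsilon^{-2}/\delta .
\end{equation}
In case (b) the last inequality uses $L\ge\eta^{-1/2}$, which gives $\ell(L)\ge\frac12\ell(1/\eta)$.

Call $k\in I_p$ bad if $1+r(k)<\varepsilon L$ or $\rho_k<\delta$. We claim that any $L$ consecutive integers include at most $11\varepsilon L$ bad ones. The first condition holds for at most $2\varepsilon L$ indices. By (\ref{rho}), the second can hold only in case (b) with $\delta>\eta$. Then $\eta k$ must lie within $\delta$ of one of at most $\eta L+2$ integers. Each of these accounts for at most $2\delta/\eta+1\le3\delta/\eta$ indices. Since $\delta\le\varepsilon\min(1,\eta L)$, we have $3(\eta L+2)\delta/\eta\le9\varepsilon L$, and the claim follows.

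For $0<j-i\le L$, write $y_j-y_i$ as a sum of differences $y_{k+1}-y_{k-1}$ with distinct $k\in(i,j)$, and at most one single step. Bound the terms with bad $k$ by $2M$, and the others by (\ref{two}). With (\ref{par}) this gives
\[
\frac{\Omega_L}L\le\frac ML+22\varepsilon M+\frac C\delta\Big(E+\frac M{\varepsilon L}\Big)\le C\Big(\varepsilon M+\frac E\delta\Big).
\]
By (\ref{key}) and (\ref{par}), $M\le C\varepsilon M+C\varepsilon^{-2}E/\delta$, with $C$ independent of $\varepsilon$. Fix $\varepsilon=\varepsilon(m)$ so that $C\varepsilon\le\frac12$. Cases (a) and (b) then give $\Delta M\le CE$ and $\kappa M\le CE$. Together with (\ref{low1}), this proves the lower bound.

\emph{Upper bound.} It suffices to construct a real function and multiply it by $\mathbf e$. By reflection we may assume $x_0\le(a+b)/2$. Write $(p-n)x_0=z+\delta_0$ with $z\in\mathbb Z$ and $|\delta_0|=\Delta$, and put $u_0=nx_0$. Fix a smooth $\chi:\mathbb R\to[0,1]$ supported in $[1,2]$ with $\chi(\frac32)=1$. For real $L$ with $1\le L\le Q/8$ define
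\[
Y(u)=L\chi\Big(\frac{u-u_0}L\Big),\qquad F(u)=\sum_{k\in\mathbb Z}Y(k)\Phi(u-k),
\]
\[
f(x)=F(nx),\qquad\tilde f(x)=F(px-z).
\]

Since $|Y'|\le C$, (\ref{decay}) gives $|F-Y|\le C$. So there is $L_0=L_0(m)\ge1$ such that $F(u_0+\frac32L)-F(u_0)\ge L/2$ for $L\ge L_0$. The two corresponding points of $[a,b]$ are at most $3L/p$ apart. Hence
\begin{equation}\label{ex1}
\omega_1(f,1/p)\ge\tfrac18\qquad(L\ge L_0).
\end{equation}

At an integer $k$, the evenness of $\Phi$ gives
\begin{align*}
|F(k)-Y(k)|&\le\sum_{j\ge1}\Phi(j)\,|Y(k+j)+Y(k-j)-2Y(k)|\\
&\le C\sum_{j\ge1}j^{-2m-1}\min(j^2/L,L)\le C\ell(L)/L .
\end{align*}
Let $J'$ be either $[na,nb]$ or $[pa-z,pb-z]$. Both intervals contain $[u_0+\frac L2,u_0+3L]$. Put $Z(u)=\sum_{k\in\mathbb Z\cap J'}\Phi(u-k)$. Every $u$ is at distance at least $L/4$ from the support of $Y$ or from $\mathbb Z\setminus J'$. In either case (\ref{decay}) gives $F(u)(1-Z(u))\le C/L$. Thus, for $u\in J'$,
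\begin{align*}
\Big|\sum_{k\in\mathbb Z\cap J'}\frac{F(k)\Phi(u-k)}{Z(u)}-F(u)\Big|
&\le\sup_k|F(k)-Y(k)|+\frac{F(u)(1-Z(u))}{Z(u)}\\
&\le C\ell(L)/L .
\end{align*}
This says that $E_n(f)+E_p(\tilde f)\le C\ell(L)/L$.

Next, $F'(u)=\frac14\sum_k(Y(k+1)-Y(k-1))h(u-k)$. The coefficients are bounded by $C$ and vanish unless $0\le k-u_0\le3L$. Hence $|F'(u_0+v)|\le C\min(1,L/|v|)$. With $v=n(x-x_0)$ we obtain
\begin{align*}
|f(x)-\tilde f(x)|&=|F(u_0+v)-F(u_0+v/\lambda+\delta_0)|\\
&\le C\big(\Delta+L\log(1/\lambda)\big)\le C(\Delta+\eta L).
\end{align*}
Since $E_p(f)\le E_p(\tilde f)+2\|f-\tilde f\|_\infty$, (\ref{ex1}) shows that the infimum in (\ref{mainA}) is at most
\begin{equation}\label{ex2}
C\big(\Delta+\eta L+\ell(L)/L\big)\qquad(L_0\le L\le Q/8).
\end{equation}

Take $L=\min(Q/8,\kappa/\eta)$, or $L=Q/8$ if $p=n$. If $L\ge L_0$, then $\eta L\le\kappa$ and $\ell(L)/L\le\max(8\ell(Q)/Q,\kappa)$, so (\ref{ex2}) is the required bound. If $L<L_0$, then $Q<8L_0$ or $\kappa\ge\sqrt\eta>1/L_0$. The right side of (\ref{mainA}) is then at least $1/(8L_0)$, while the left side is at most $6$ by (\ref{J}).
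\end{proof}

We turn to smooth functions, and treat integer and fractional orders together. All integrals are Bochner integrals.

\begin{definition}\label{dF}
Let $\alpha>0$, $N=\lceil\alpha\rceil$, $f\in C^N([a,b],X)$ and $x\in[a,b]$. For $\alpha\notin\mathbb N$ the Caputo derivatives based at $x$ are
\begin{align*}
D_{*x}^\alpha f(y)&=\frac1{\Gamma(N-\alpha)}\int_x^y(y-t)^{N-\alpha-1}f^{(N)}(t)\,dt\qquad(y\ge x),\\
D_{x-}^\alpha f(y)&=\frac{(-1)^N}{\Gamma(N-\alpha)}\int_y^x(t-y)^{N-\alpha-1}f^{(N)}(t)\,dt\qquad(y\le x).
\end{align*}
For $\alpha=N$ they are $f^{(N)}$ and $(-1)^Nf^{(N)}$. Put
\[
\omega_x^\alpha(f,t)=\max\left\{\omega_1(D_{*x}^\alpha f,t)_{[x,b]},\ \omega_1(D_{x-}^\alpha f,t)_{[a,x]}\right\},
\]
\[
R_n^\alpha(f,x)=A_n(f,x)-f(x)-\sum_{j=1}^{\lfloor\alpha\rfloor}\frac{f^{(j)}(x)}{j!}A_n\big((\cdot-x)^j,x\big).
\]
\end{definition}

The Taylor formulae in \cite[Theorems 13, 19, 20 and Lemmas 16, 18]{A22} state that, for $y\ge x$,
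\begin{equation}\label{Tay}
f(y)-\sum_{j=0}^{\lfloor\alpha\rfloor}\frac{f^{(j)}(x)}{j!}(y-x)^j=\int_x^y\frac{|y-t|^{\alpha-1}}{\Gamma(\alpha)}\big(D_{*x}^\alpha f(t)-D_{*x}^\alpha f(x)\big)dt .
\end{equation}
For $y\le x$ the same holds with $\int_y^x$ and $D_{x-}^\alpha$. Part i) below is the standard moment argument, and part ii) shows that it gives the optimal order.

\begin{theorem}\label{tF}
Use the notation of Definition \ref{dF}, and let $Q=n(b-a)\ge1$.

i) We have
\begin{equation}\label{frac}
\|R_n^\alpha(f,x)\|\le\frac{2}{\Phi(1)\Gamma(\alpha+1)\,n^\alpha}\sum_{j=1}^{\lceil Q\rceil}j^\alpha\,\Phi(j-1)\,\omega_x^\alpha\Big(f,\frac jn\Big).
\end{equation}

ii) Let $Q\ge4$, and let $w$ be continuous, concave and nondecreasing on $[0,\infty)$, with $w(0)=0$. Then at every $x\in[a,b]$, with constants depending only on $m$ and $\alpha$,
\begin{equation}\label{frac2}
\sup_{f\in C^N:\ \omega_x^\alpha(f,\cdot)\le w}\|R_n^\alpha(f,x)\|\asymp\frac1{n^\alpha}\sum_{j=1}^{\lceil Q\rceil}j^{\alpha-2m-1}w\Big(\frac jn\Big).
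\end{equation}
\end{theorem}

\begin{proof}
i) The norm of (\ref{Tay}) is at most $|y-x|^\alpha\omega_x^\alpha(f,|y-x|)/\Gamma(\alpha+1)$. For each $j$ at most two nodes satisfy $j-1<|nx-k|\le j$, and each has normalized weight at most $\Phi(j-1)/\Phi(1)$. Summing over $j$ gives (\ref{frac}).

ii) The upper bound follows from (\ref{frac}) and (\ref{decay}). For the lower bound we may assume $x\le(a+b)/2$. Let $g_\varepsilon$ be the convolution of $w(\max(\cdot-x,0))$ with a smooth probability density supported in $(0,\varepsilon)$. It is smooth and vanishes on $(-\infty,x]$, and $\omega_1(g_\varepsilon,\cdot)\le w$ because $w$ is subadditive. Put
\[
f_\varepsilon(y)=\frac{\mathbf e}{\Gamma(\alpha)}\int_0^\infty s^{\alpha-1}g_\varepsilon(y-s)\,ds .
\]
This function is smooth and vanishes on $(-\infty,x]$. The semigroup law for fractional integrals gives $D_{*x}^\alpha f_\varepsilon=g_\varepsilon\mathbf e$. So $f_\varepsilon$ is admissible and $R_n^\alpha(f_\varepsilon,x)=A_n(f_\varepsilon,x)$. For $t>0$, concavity of $w$ gives
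\[
\lim_{\varepsilon\to0}\|f_\varepsilon(x+t)\|=\frac1{\Gamma(\alpha)}\int_0^ts^{\alpha-1}w(t-s)\,ds\ge\frac{t^\alpha w(t)}{\Gamma(\alpha+2)} .
\]
For $1\le j\le\lceil Q/8\rceil$ we have $j+1\le Q/2$, so some $k\in I_n$ satisfies $j\le k-nx<j+1$. Its normalized weight is at least $\Phi(j+1)$. All values of $f_\varepsilon$ are nonnegative multiples of $\mathbf e$, so we obtain the lower bound with the sum restricted to $j\le\lceil Q/8\rceil$. Finally, the term of index $j$ in (\ref{frac2}) is at most $8^{\alpha+1}$ times the term of index $\lceil j/8\rceil$. Hence the full sum is at most $8^{\alpha+2}$ times the restricted one.
\end{proof}

\begin{remark}
We compare speeds of convergence. Let $w(t)=t^\gamma$ with $0<\gamma\le1$, and put $s=\alpha+\gamma$. The remainder estimates of \cite[Theorems 14 and 30]{A22} have order $n^{-\beta s}+n^{-2m(1-\beta)}$. For the best $\beta$ this is $n^{-2ms/(2m+s)}$. By (\ref{frac2}), the exact order on this class is
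\[
n^{-s}\ \ (s<2m),\qquad n^{-2m}\log n\ \ (s=2m),\qquad n^{-2m}\ \ (s>2m),
\]
which is better by a power of $n$ in each case. For $0<\alpha<1$ the remainder $R_n^\alpha(f,x)$ is the error $A_n(f,x)-f(x)$ itself.
\end{remark}

We close with consequences of the converse theorems.

\begin{corollary}
Let $e_n$ stand for either $E_n$ or $\mathcal E_n$, let $f\in C([a,b],X)$, and consider indices with $n(b-a)\ge1$.

i) The equivalence $e_n(f)+e_{n+1}(f)\asymp\omega_1(f,1/n)$ holds for all $f$ and $n$, with constants depending only on $m,a,b$, if and only if $[a,b]$ contains no integer. If it contains one, the least $K_n$ such that
\[
\omega_1(f,1/n)\le K_n\big(e_n(f)+e_{n+1}(f)\big)\quad\text{for all }f
\]
has exact order $\sqrt{n/\ell(n)}$ for $E_n$ and exact order $n$ for $\mathcal E_n$, as $n\to\infty$.

ii) On every interval, $e_n(f)+e_{2n}(f)\asymp\omega_1(f,1/n)$. Hence $e_n(f)=o(1/n)$ only for constant $f$. For $0<\gamma\le1$, we have $e_n(f)=O(n^{-\gamma})$ if and only if $\omega_1(f,t)=O(t^\gamma)$.

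iii) Let $f$ be nonconstant, $0<\varepsilon<1$ and $K(b-a)\ge1$. For all $n\in[K,2K]$ outside one interval of length at most $C\varepsilon K$,
\[
\mathcal E_n(f)\ge\varepsilon\,\omega_1(f,1/n)\ge\frac\varepsilon2\,\|A_nf-f\|_\infty .
\]
\end{corollary}

\begin{proof}
The bound $e_n(f)\le C\omega_1(f,1/n)$ comes from Theorem \ref{tJ} and Lemma \ref{lB}. Also $\omega_1(f,1/p)\le\omega_1(f,1/n)\le2\omega_1(f,1/p)$ for $n\le p\le2n$.

For i), take $p=n+1$ in (\ref{mainB}) and (\ref{mainA}). Then $\eta=1/(n+1)$ and $\Delta=\dist([a,b],\mathbb Z)$, while $\ell(Q)/Q=o(\kappa)$ as $n\to\infty$.

For ii), take $p=2n$, so that $\eta=\frac12$. If $\omega_1(f,1/n)=o(1/n)$, then $\omega_1(f,t)\le\lceil nt\rceil\omega_1(f,1/n)\to0$ for each $t$, so $f$ is constant.

For iii), suppose the first inequality fails at two indices $n<p$ in $[K,2K]$. Then $\mathcal E_n(f)+\mathcal E_p(f)\le3\varepsilon\omega_1(f,1/p)$. By (\ref{mainB}), $\eta\le C\varepsilon$, and so $p-n\le C\varepsilon K$. The second inequality follows from (\ref{J}).
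\end{proof}

\begin{thebibliography}{99}

\bibitem{AD} T. Acar, B. R. Draganov, A strong converse inequality for generalized sampling operators, \emph{Ann. Funct. Anal.} 13 (2022), article 36.

\bibitem{A97} G. A. Anastassiou, Rate of convergence of some neural network operators to the unit-univariate case, \emph{J. Math. Anal. Appl.} 212 (1997), 237--262.

\bibitem{A22} G. A. Anastassiou, Algebraic function based Banach space valued ordinary and fractional neural network approximations, arXiv:2202.07425 (2022).

\bibitem{AC} B. Andrews, J. Clutterbuck, Lipschitz bounds for solutions of quasilinear parabolic equations in one space variable, \emph{J. Differential Equations} 246 (2009), 4268--4283.

\bibitem{ChC} Z. Chen, F. Cao, The approximation operators with sigmoidal functions, \emph{Comput. Math. Appl.} 58 (2009), 758--765.

\bibitem{CC} L. Coroianu, D. Costarelli, Best approximation and inverse results for neural network operators, \emph{Results Math.} 79 (2024).

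\bibitem{CCK} L. Coroianu, D. Costarelli, U. Kadak, Quantitative estimates for neural network operators implied by the asymptotic behaviour of the sigmoidal activation functions, \emph{Mediterr. J. Math.} 19 (2022).

\bibitem{C} D. Costarelli, Saturation theorems for neural network operators by solving elliptic and hyperbolic differential equations, \emph{J. Math. Anal. Appl.} (2025).

\bibitem{CS} D. Costarelli, R. Spigler, Approximation results for neural network operators activated by sigmoidal functions, \emph{Neural Networks} 44 (2013), 101--106.

\bibitem{DI} Z. Ditzian, K. G. Ivanov, Strong converse inequalities, \emph{J. Anal. Math.} 61 (1993), 61--111.

\bibitem{F} C. Fefferman, Reconstructing a neural net from its output, \emph{Rev. Mat. Iberoamericana} 10 (1994), 507--555.

\bibitem{G} S. Goebbels, On sharpness of error bounds for single hidden layer feedforward neural networks, arXiv:1811.05199.

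\bibitem{K} Yu. Kolomoitsev, Approximation by linear sampling operators in Banach spaces, arXiv:2601.19012 (2026).

\bibitem{LMSX} Y. Liu, T. Mao, J. W. Siegel, J. Xu, Parameter bounds and inverse approximation for linearized ReLU$^k$ networks on the sphere, arXiv:2611.00656 (2026).

\end{thebibliography}

\end{document}
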